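# The Price of Symmetrization: How Many Landmarks Skyformer Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Skyformer approximates a Gaussian kernel attention matrix by placing it in a positive semidefinite matrix and applying the Nyström method there. We determine the worst-case cost of this scheme for tokens in a ball of radius $R$, with sequence length and dimension unrestricted. For relative spectral error $\varepsilon$ bounded away from $1$ and large $R$, the number of landmarks needed is between $e^{2R^2-O(R)}/\varepsilon$ and $2e^{2R^2}/\varepsilon+1$. It is $\Theta(e^{2R^2}/\varepsilon)$ when $\varepsilon\le e^{-\Omega(R^2)}$. The lower bounds hold for every choice of landmarks among the tokens and every diagonal ridge, and the hard attention matrices have rank one. We also show that a different completion, obtained by translating the queries and reweighting the tokens, always succeeds with $2e^{R^2}/\varepsilon+1$ landmarks. In the same range of parameters, no low-rank approximation improves on this worst-case bound by more than a constant factor.

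## 1 Introduction

The Nyström method is best understood for positive semidefinite (PSD) matrices. An attention matrix compares queries with keys, so it is usually not even symmetric. Skyformer (Y. Chen et al., 2021) handles this by symmetrization. It forms the Gaussian kernel matrix of all queries and keys together, approximates it from a few landmark tokens, and keeps the query–key block.

Its authors bound the number of landmarks by a statistical dimension. They leave the resulting non-asymptotic complexity open and suggest importance sampling as an improvement. When the scaled tokens lie in a ball of radius $R$, their theorem gives relative spectral error $\varepsilon$ with about $e^{2R^2}/\varepsilon$ landmarks, up to a logarithm (Section 3.3).

There are two reasons to suspect that this bound is loose. First, the proof approximates the whole PSD matrix, although only one block is wanted. Second, for softmax attention a similar factor $e^{2R^2}$ in coreset size has been reduced to $e^{(1+o(1))R^2}$ (Liberty et al., 2026).

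We show that the exponent cannot be lowered by a sharper analysis, a better choice of tokens, or ridge regularization. It can be halved by changing the PSD completion. Table 1 collects the bounds.

**Table 1.** Worst-case number of landmarks over all sequence lengths and dimensions, for $\varepsilon$ bounded away from $1$ and large $R$.

| Approximation | Lower bound | Upper bound |
|---|---|---|
| Landmarks among the keys only | $e^{4R^2-O(R)}/\varepsilon^2$ | $e^{4R^2}/\varepsilon^2+1$ |
| Skyformer, best tokens and ridge | $e^{2R^2-O(R)}/\varepsilon$ | $2e^{2R^2}/\varepsilon+1$ |
| Shifted completion | $(1-\varepsilon)(e^{R^2}-1)/\varepsilon-1$ | $2e^{R^2}/\varepsilon+1$ |

This paper makes three contributions.

(1) We construct rank-one attention matrices on which Skyformer needs $e^{2R^2-O(R)}/\varepsilon$ landmarks. This is $n^{1-o(1)}$ for their sequence length $n$, and it holds even for $\varepsilon=0.99$.

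(2) For $\varepsilon\le e^{-\Omega(R^2)}$ we remove the $O(R)$ term. On these inputs, a constant fraction of all tokens must be landmarks.

(3) We give an efficiently computable completion that needs only $O(e^{R^2}/\varepsilon)$ landmarks, which matches the worst-case optimal rank. Random sampling attains this up to a logarithm.

## 2 Related Work

The Nyström method (Williams and Seeger, 2001) has an extensive error theory for PSD matrices (Gittens and Mahoney, 2016; Musco and Musco, 2017). The closest lower bound we know is that of Wang and Zhang (2013). It holds for every choice of columns and uses a matrix with constant off-diagonal entries. Realized as the Gaussian kernel matrix of a simplex, their example gives $\Omega(e^{R^2}/\varepsilon)$, and we use it for the last row of Table 1. By Section 4.3, no example with equal queries and keys can give more, and neither can an argument based on singular values. Our lower bounds pass this limit.

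For softmax attention, Kochetkova et al. (2025) obtained coresets whose size grows as $e^{2R^2}$. Liberty et al. (2026) and J. Y. Chen et al. (2026a) established nearly matching upper and lower bounds with leading exponent $R^2$. J. Y. Chen et al. (2026b) refined the exponent under bounded query–key similarity. These works measure the error of the normalized output at each query and do not analyze the symmetrized Nyström formula.

WildCat (Schröder and Mackey, 2026) applies the Nyström method to softmax attention with landmarks among the keys. Our key-only upper bound uses the same Cauchy–Schwarz step as their Lemma 2. WildCat also recenters and rescales its inputs, and Sui et al. (2026) study such invariances systematically. The idea of translating tokens is therefore known. Our addition is a choice of translation that controls the completion by the spectral norm of the unnormalized attention matrix. Our key-only lower bound concerns the untransformed Gaussian kernel, so it is not a bound on WildCat.

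## 3 Preliminaries and notations

### 3.1 Revisiting kernelized attention

Let $\kappa(x,y)=\exp(-\|x-y\|^2/2)=\langle\varphi(x),\varphi(y)\rangle$, where $\varphi$ is the feature map. Features of distinct points are linearly independent, and $\varphi((x,x'))=\varphi(x)\otimes\varphi(x')$.

An *input* is a pair $Q,K\in\mathbb R^{n\times p}$. Its rows $q_i,k_l$ are the *tokens*, and they may repeat. We absorb the usual factor $p^{-1/4}$ into the tokens, so the attention matrix is $C=\kappa(Q,K)$. The input has *radius $R$* if one ball of radius $R$ contains all tokens. Every entry of $C$ is then at least $e^{-2R^2}$, so

$$\|C\|\ge ne^{-2R^2}.\tag{1}$$

Here $\|\cdot\|$ is the spectral or Euclidean norm. We write $\|\cdot\|_*$ for the nuclear norm, $\mathbf e_i$ for a standard basis vector, and $J$ for an all-ones matrix.

### 3.2 Symmetrized Nyström method

**Definition 1.** A *Skyformer approximation* with $d$ landmarks is

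$$\tilde C=\kappa(Q,Z)\,\big(\kappa(Z,Z)+\Gamma\big)^\dagger\,\kappa(Z,K),$$

where $Z$ is any list of $d$ tokens and $\Gamma$ is any nonnegative diagonal matrix. A *key-only approximation* with $d$ landmarks is any matrix whose rows lie in the row space of $\kappa(Z,K)$, where $Z$ is a list of $d$ keys.

The method analyzed by Y. Chen et al. (2021) has uniform $Z$ and $\Gamma=0$. Allowing $\Gamma$ covers the ridge in their implementation, combined with any sampling weights.

We may assume that $\kappa(Z,Z)+\Gamma$ is invertible. Indeed, $\tilde C$ depends only on the span of the augmented features $(\varphi(z_i),\Gamma_{ii}^{1/2}\mathbf e_i)$. These become independent once duplicate landmarks with zero ridge are deleted.

### 3.3 Approximation evaluation

**Definition 2.** For $0<\varepsilon<1$, a matrix $\tilde C$ is *$\varepsilon$-accurate* if $\|C-\tilde C\|\le\varepsilon\|C\|$.

At ridge parameter $\lambda=\varepsilon\|C\|$, each leverage score of the kernel matrix of all $2n$ tokens is at most $1/\lambda$. By (1), the theorem of Y. Chen et al. (2021) therefore gives $\varepsilon$-accuracy with probability $1-\delta$ from $O(e^{2R^2}\varepsilon^{-1}\log(n/\delta))$ uniform landmarks.

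Our lower bounds hold for each fixed $Z$ and $\Gamma$. They therefore also apply to randomized and adaptive selection rules.

## 4 Method

### 4.1 Rank-one attention

Let $X$ be a list of $n$ nonzero points. We place one copy of it in each of two orthogonal subspaces:

$$Q=(X,0),\qquad K=(0,X).\tag{2}$$

Then $C=aa^T$ with $a=\kappa(X,0)$. A single landmark at the origin would reproduce $C$, but the origin is not a token. Each side has to imitate it with its own landmarks.

A *$d$-term residual* is a function $g$ equal to $\kappa(\cdot,0)$ plus a real linear combination of at most $d$ functions $\kappa(\cdot,x)$ with $x\in X$. Write $\|g\|_X=\|g(X)\|$, counting repeated points. Let $\omega_X>0$ be the squared distance from $\varphi(0)$ to the span of $\varphi(X)$.

**Lemma 1.** For every Skyformer approximation of the input (2) with $d$ landmarks, there are $d$-term residuals $g_Q,g_K$ such that

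$$C-\tilde C=\frac{g_Q(X)\,g_K(X)^T}{\omega_Q+\omega_K-\omega_Q\omega_K},$$

where $\omega_Q=g_Q(0)$ and $\omega_K=g_K(0)$ lie in $[\omega_X,1]$. In particular, $\|C-\tilde C\|\ge\|g_Q\|_X\|g_K\|_X$.

*Proof.* View the query landmarks as a list $Z_Q$ in $X$, with ridge $\Gamma_Q$. Put

$$A_Q=\kappa(Z_Q,Z_Q)+\Gamma_Q,\qquad u_Q=\kappa(Z_Q,0),\qquad t_Q=u_Q^TA_Q^{-1}u_Q,$$

and let $g_Q=\kappa(\cdot,0)-\kappa(\cdot,Z_Q)A_Q^{-1}u_Q$. Define the key quantities likewise. We have

$$\omega_Q=1-t_Q=\min_b\Big\{\Big\|\varphi(0)-\sum_{z\in Z_Q}b_z\varphi(z)\Big\|^2+b^T\Gamma_Qb\Big\}\in[\omega_X,1].$$

The error is a block of a Schur complement, so we may eliminate $Z_Q$ first and $Z_K$ second. After the first step, the entry between a query $x$ and a key-side point $y$ is $g_Q(x)\kappa(0,y)$. The entry between key-side points $y,y'$ has decreased by $t_Q\kappa(y,0)\kappa(0,y')$. The final error at $(x,y)$ is thus

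$$g_Q(x)\Big[\kappa(0,y)-u_K^T(A_K-t_Qu_Ku_K^T)^{-1}\big(\kappa(Z_K,y)-t_Qu_K\kappa(0,y)\big)\Big].$$

By the Sherman–Morrison formula, $u_K^T(A_K-t_Qu_Ku_K^T)^{-1}=u_K^TA_K^{-1}/(1-t_Qt_K)$. The bracket therefore equals $g_K(y)/(1-t_Qt_K)$. Finally, $1-t_Qt_K=\omega_Q+\omega_K-\omega_Q\omega_K\in(0,1]$. ∎

We now need a list on which a single Gaussian is hard to approximate.

**Lemma 2.** For each $\varepsilon_0\in(0,1)$ there is a constant $c$ with the following property. Let $\rho\ge c$, $0<\varepsilon\le\varepsilon_0$, and let $j\ge1$ be an integer. There is a list $X$ of at most $e^{\rho^2}/\varepsilon$ nonzero points in

$$[0,\rho]\times\{f:\|f\|^2\le j+4\},$$

in dimension at most $2+j(e^{\rho^2}/\varepsilon)^{1/j}$, such that every $d$-term residual with $\|g\|_X^2\le\varepsilon\|a\|^2$ has

$$d\ge\varepsilon^{-1}\exp\big(\rho^2-c(\rho+j)\big).$$

The proof is in Appendix C. The list is a chain of equally spaced points leading away from the origin, followed by a cloud of many distinct points. A Gaussian centered at the first chain point can match the target there, but it overshoots at the second point. Correcting this creates an error at the third point, and so on.

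At distance $\rho$ the transmitted error is still $e^{-O(\rho)}$, while the target has fallen to $e^{-\rho^2/2}$. The cloud is built so that removing this error takes a quarter of its points. It can contain about $e^{\rho^2-O(\rho)}/\varepsilon$ points before the target becomes large enough to hide the error.

### 4.2 Error analysis of Skyformer

**Theorem 1.** For each $\varepsilon_0\in(0,1)$ there is a constant $c$ such that the following hold for all $R\ge c$ and $0<\varepsilon\le\varepsilon_0$.

(a) For each integer $1\le j\le R^2/2$, there is an input of radius $R$ with

$$\operatorname{rank}C=1,\qquad n\le e^{2R^2}/\varepsilon,\qquad p\le4+2j(e^{2R^2}/\varepsilon)^{1/j},$$

on which every $\varepsilon$-accurate Skyformer approximation has at least $\varepsilon^{-1}\exp(2R^2-c(R+j))$ landmarks.

(b) There is an input of radius $R$ with $\operatorname{rank}C=1$ on which every $\varepsilon$-accurate key-only approximation has at least $\varepsilon^{-2}\exp(4R^2-cR)$ landmarks.

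*Proof.* (a) Take $X$ from Lemma 2 with $\rho^2=2(R^2-j-4)$ and use (2). Every token has squared distance at most $\rho^2/2+j+4=R^2$ from $(\tfrac\rho2\mathbf e_1,\tfrac\rho2\mathbf e_1)$. If $\tilde C$ is $\varepsilon$-accurate, Lemma 1 gives $\|g_Q\|_X\|g_K\|_X\le\varepsilon\|a\|^2$. Apply Lemma 2 to the residual of smaller norm.

(b) Take $X$ from Lemma 2 with $j=1$, $\rho^2=4(R^2-5)$ and accuracy $\varepsilon^2$. Let $K=X$ and put all queries at the origin. The tokens lie within distance $R$ of $\tfrac\rho2\mathbf e_1$, and $C=\mathbf 1a^T$ has norm $\sqrt n\|a\|$. The average row of $C-\tilde C$ is $g(X)^T$ for a $d$-term residual $g$, so $\|C-\tilde C\|\ge\sqrt n\|g\|_X$. Accuracy implies $\|g\|_X^2\le\varepsilon^2\|a\|^2$, and Lemma 2 applies. ∎

**Remark.** Since $C$ has rank one and positive entries, the unsymmetrized formula $\kappa(Q,k)\kappa(q,k)^{-1}\kappa(q,K)$ recovers it exactly from any one query $q$ and any one key $k$. The whole cost in (a) comes from symmetrization.

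The parameter $j$ trades sharpness for dimension. With $j=1$, the bound in (a) is at least $n^{1-o(1)}$ as $R\to\infty$. For fixed $\varepsilon$, taking $j$ to be a small multiple of $R^2$ gives any exponent below $2$ in dimension $O(R^2)$.

The usual Transformer scaling is also covered. Suppose unscaled tokens have norm at most $\sqrt p$, so that $R=p^{1/4}$. For fixed $\varepsilon$, take $j=\lceil2R^2/\log R\rceil$. The construction uses $O(R^3)$ coordinates and can be centered and padded with zeros. Skyformer then needs $e^{(2-o(1))\sqrt p}$ landmarks, whereas Theorem 3 below needs $O(e^{\sqrt p})$.

At higher accuracy, a denser chain gives the exact order. The proof is in Appendix D.

**Theorem 2.** For every $\nu>0$ there are $c,R_0>0$ such that the following holds for $R\ge R_0$ and $0<\varepsilon\le e^{-\nu R^2}$. There is an input of radius $R$ with

$$\operatorname{rank}C=1,\qquad n\ge c\,e^{2R^2}/\varepsilon,\qquad p\le2n+4,$$

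on which every $\varepsilon$-accurate Skyformer approximation has at least $n/5$ landmarks.

### 4.3 A shifted completion

For $\Delta\in\mathbb R^p$, define probability vectors $\alpha_i\propto e^{-2\langle\Delta,q_i\rangle}$ and $\beta_l\propto e^{2\langle\Delta,k_l\rangle}$, and put

$$\tau_\Delta=e^{\|\Delta\|^2/2}\Big(\sum_ie^{-2\langle\Delta,q_i\rangle}\Big)^{1/2}\Big(\sum_le^{2\langle\Delta,k_l\rangle}\Big)^{1/2}.$$

Expanding the square in the kernel gives

$$C_{il}=\tau_\Delta\sqrt{\alpha_i\beta_l}\;\kappa(q_i-\Delta,k_l).\tag{3}$$

Let $\bar C_\Delta$ be the Gram matrix of the $2n$ vectors $\sqrt{\tau_\Delta\alpha_i}\,\varphi(q_i-\Delta)$ and $\sqrt{\tau_\Delta\beta_l}\,\varphi(k_l)$. It is PSD, has trace $2\tau_\Delta$, and has $C$ as its off-diagonal block. Skyformer uses $\bar C_0$. A *shifted approximation* is the off-diagonal block of a Nyström approximation of $\bar C_\Delta$.

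**Lemma 3.** For an input of radius $R$ and every $\Delta$,

$$\tau_\Delta\le\exp\big(R^2+\tfrac12\|\nabla\log\tau_\Delta\|^2\big)\,\|C\|.$$

*Proof.* Draw $q$ and $k$ independently according to $\alpha$ and $\beta$. Then $\nabla\log\tau_\Delta=\Delta-\mathbb Eq+\mathbb Ek$. Each of $q,k$ has total variance at most $R^2$, so

$$\mathbb E\|q-\Delta-k\|^2\le2R^2+\|\nabla\log\tau_\Delta\|^2.$$

Test $C$ against the unit vectors $\sqrt\alpha$ and $\sqrt\beta$. By (3) and Jensen's inequality,

$$\|C\|\ge\tau_\Delta\,\mathbb E\,\kappa(q-\Delta,k)\ge\tau_\Delta\exp\big(-\tfrac12\mathbb E\|q-\Delta-k\|^2\big).\qquad∎$$

The function $\log\tau_\Delta$ is strongly convex, and we choose $\Delta$ to minimize it. Appendix E derives the following bounds.

**Theorem 3.** Let $R\ge1$ and $0<\varepsilon,\delta<1$.

(a) Every input of radius $R$ has $\varepsilon$-accurate key-only, Skyformer and shifted approximations with at most $e^{4R^2}/\varepsilon^2+1$, $\;2e^{2R^2}/\varepsilon+1$ and $2e^{R^2}/\varepsilon+1$ landmarks, respectively.

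(b) For every such input, $O(npR^2\log(2R))$ real operations suffice to find a shift with the following property. Sampling $d=\lceil35e^{R^2}\varepsilon^{-1}\log(2n/\delta)\rceil$ landmarks independently from $(\alpha/2,\beta/2)$ gives an $\varepsilon$-accurate shifted approximation with probability at least $1-\delta$. Its factors take $O(nd(d+p))$ operations to compute.

(c) Every such input satisfies $\|C\|_*\le e^{R^2}\|C\|$. The least rank of an $\varepsilon$-accurate matrix, maximized over inputs of radius $R$, lies between

$$(1-\varepsilon)\frac{e^{R^2}-1}{\varepsilon}-1\qquad\text{and}\qquad\frac{e^{R^2}-1}{\varepsilon}+1.$$

**Remark.** If the queries and keys have the same mean, the minimizer is $\Delta=0$, and Skyformer itself needs at most $2e^{R^2}/\varepsilon+1$ landmarks. The larger exponent requires separated means. J. Y. Chen et al. (2026b) report that query and key means are separated in trained softmax models.

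**Limitations.** These are worst-case results with large, unoptimized constants, and we report no experiments. The hard inputs have growing dimension and repeated tokens. The Skyformer lower bounds concern Definition 1. They do not cover landmarks placed away from the tokens or a truncated iteration in place of the inverse.

## 5 Conclusions and future work

Up to factors $e^{O(R)}$, symmetrization reduces the worst-case landmark count from $e^{4R^2}/\varepsilon^2$ to $e^{2R^2}/\varepsilon$. No choice of tokens or ridge reduces it further, even on rank-one matrices. A shifted completion reaches the optimal order $e^{R^2}/\varepsilon$.

For fixed $\varepsilon$, our bounds for Skyformer still differ by a factor $e^{O(R)}$. Closing this gap and finding the corresponding rates in fixed dimension remain open.

## Appendix A. Useful facts

**Lemma 4 (Matrix Chernoff inequality; Tropp, 2012).** Let $Y_1,\dots,Y_d$ be independent PSD matrices of size at most $k$, all of the same size, with $\mathbb EY_l=I$ and $\|Y_l\|\le B$. Then

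$$\Pr\Big[\lambda_{\min}\Big(\tfrac1d\sum_lY_l\Big)\le\tfrac12\Big]\le ke^{-d/(8B)}.$$

Bounds of the next kind are known (Cohen et al., 2016; Musco and Musco, 2017). We include a proof to fix the constants. Part (a) uses the barrier method of Batson et al. (2012).

**Lemma 5.** Let a $k\times k$ PSD matrix have trace $\tau>0$, and let $\lambda>0$.

(a) Some set of at most $\tau/\lambda+1$ columns has spectral Nyström error at most $\lambda$.

(b) Sampling $d\ge8(1+\tau/\lambda)\log(k/\delta)$ columns independently, in proportion to the diagonal, achieves this error with probability at least $1-\delta$.

*Proof.* Represent the matrix as the Gram matrix of $v_1,\dots,v_k\in\mathbb R^k$. Choosing a column amounts to projecting all these vectors orthogonally to the chosen one. The error is $\|A\|$, where $A=\sum_iv_iv_i^T$ is formed from the projected vectors.

(a) Let $d=\lfloor\tau/\lambda\rfloor+1$. After $t$ choices we maintain

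$$\lambda I-\tfrac tdA\succ0,\qquad\operatorname{tr}\big(A(\lambda I-\tfrac tdA)^{-1}\big)<d.$$

This holds at $t=0$, and at $t=d$ it gives $\|A\|<\lambda$. If $A=0$ we stop. Otherwise, let $x_l$ be the eigenvalues of $A(\lambda I-\frac tdA)^{-1}$. Since $x_l<d$, the matrix $W=(\lambda I-\frac{t+1}dA)^{-1}$ is positive definite. The eigenvalues $y_l$ of $AW$ satisfy $y_l=x_l+x_ly_l/d$.

The inverse of the compression of $W^{-1}$ to $v_i^\perp$ is $W-Wv_iv_i^TW/(v_i^TWv_i)$. Choosing $v_i\ne0$ therefore gives the new trace

$$\sum_ly_l-\frac{v_i^TWAWv_i}{v_i^TWv_i}.$$

Over all $i$, the numerators sum to $\sum y_l^2$ and the denominators to $\sum y_l$. Some choice thus subtracts at least $\sum y_l^2/\sum y_l$. Put $S=\sum x_ly_l$. Cauchy–Schwarz gives $S^2\le d\sum x_ly_l^2$, so

$$\frac Sd\sum_ly_l\le S+\frac{S^2}{d^2}\le S+\frac1d\sum_lx_ly_l^2=\sum_ly_l^2.$$

The amount subtracted is at least $S/d=\sum y_l-\sum x_l$, and the invariant persists.

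(b) Let $A$ be the initial matrix. For a sampled vector $v$, put

$$Y=(A+\lambda I)^{-1/2}\big(\tau vv^T/\|v\|^2+\lambda I\big)(A+\lambda I)^{-1/2}.$$

Then $\mathbb EY=I$ and $\|Y\|\le1+\tau/\lambda$. By Lemma 4, the sample average is at least $I/2$ with probability at least $1-\delta$. Every unit vector $x$ orthogonal to the samples then satisfies $\lambda\ge(x^TAx+\lambda)/2$. Hence $x^TAx\le\lambda$. ∎

## Appendix B. The cloud and the chain

**The cloud.** Let $j\ge1$, let $L\ge2$ be even, let $N=L^j$, and let $\eta\in[0,1]$. For $s\in\{1,\dots,L\}^j$ define

$$\chi_s=(-1)^{s_1+\dots+s_j},\qquad y_s=\eta+\chi_s/\sqrt N,\qquad f_s=(y_s,\mathbf e_{s_1},\dots,\mathbf e_{s_j})\in\mathbb R^{1+jL}.$$

Then $\|f_s\|^2\le j+4$. Put

$$G=(\kappa(f_s,f_{s'}))_{s,s'},\qquad u=(\kappa(f_s,0))_s,\qquad H=G-uu^T,\qquad w=1-u^TG^{-1}u.$$

The number $w>0$ is the squared distance from $\varphi(0)$ to the span of the $\varphi(f_s)$. It is continuous in $\eta$.

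**Lemma 6.**

(a) Suppose $\eta>0$. Let $t\in\mathbb R$, let $\xi\in\mathbb R^N$ have at most $N/4$ nonzero entries, and let $r=tu+H\xi$. Then

$$|t|\le8e^j\frac w\eta\|r\|,\qquad|u^T\xi|\le e^j\Big(\frac1{\sqrt w}+\frac8\eta\Big)\|r\|.$$

(b) If $\eta=1$, then $w\ge1/28$. If $j=1$, then $w\le\eta^2+3/N$.

*Proof.* (a) The matrix $G$ is the entrywise product of

$$F=\big(e^{-1}J+(1-e^{-1})I_L\big)^{\otimes j}\qquad\text{and}\qquad Y=(\kappa(y_s,y_{s'}))=(1-\psi)J+\psi\chi\chi^T,$$

where $\psi=(1-e^{-2/N})/2\le1/N$. We have $F\succeq e^{-j}J+(1-e^{-1})^jI$. The Schur product theorem and $1-e^{-1}>e^{-1/2}$ give $G\succeq e^{-j}Y+e^{-j/2}I$. Since $u_s=e^{-j/2}\kappa(y_s,0)$, we also have $uu^T\preceq e^{-j}Y$. Hence

$$H\succeq e^{-j/2}I.$$

The orthogonal vectors $\mathbf 1$ and $\chi$ are eigenvectors of $F$, with eigenvalues at most $N$ and $1$, respectively. Because

$$G=(1-\psi)F+\psi\operatorname{diag}(\chi)F\operatorname{diag}(\chi),$$

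both are eigenvectors of $G$, and the eigenvalue of $\chi$ is at most $1+\psi N\le2$. Moreover,

$$u=e^{-(j+\eta^2+1/N)/2}\Big(\cosh(\eta/\sqrt N)\,\mathbf 1-\sinh(\eta/\sqrt N)\,\chi\Big),$$

so the component of $u$ along $\chi$ has norm at least $e^{-j/2-1}\eta$.

Let $z=H^{-1}u=G^{-1}u/w$. These facts give

$$\|z\|\ge\frac{e^{-j/2-1}\eta}{2w},\qquad e^{-j/2}\|z\|^2\le u^Tz=\frac{1-w}{w}\le\frac1w.$$

Since $z$ lies in the span of $\mathbf 1$ and $\chi$, each coordinate satisfies $z_s^2\le2\|z\|^2/N$. At least half of $\|z\|^2$ therefore lies outside the support of $\xi$. Thus

$$\|r\|=\|H(tz+\xi)\|\ge e^{-j/2}|t|\,\|z\|/\sqrt2.$$

The first inequality follows because $2\sqrt2\,e<8$. The second follows from $u^T\xi=z^Tr-t\,u^Tz$.

(b) Let $\eta=1$. By the tensor structure of $\varphi$, the number $w$ is at least the squared distance from $\varphi(0)$ to the span of $\varphi(1\pm N^{-1/2})$ in one dimension. The reproducing kernel Hilbert space there has orthonormal basis $y^ke^{-y^2/2}/\sqrt{k!}$. The function $(y^2-2y+1-1/N)e^{-y^2/2}$ vanishes at both points, is at least $1/2$ at zero, and has squared norm at most $7$. Hence $w\ge1/28$.

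For $j=1$, write $\varphi(\mathbf e_s)=e^{-1/2}\varphi(0)+\zeta_s$. The $\zeta_s$ are orthogonal to each other and to $\varphi(0)$, and have squared norm $1-e^{-1}$. Using $\|\varphi(0)-\varphi(y)\|^2\le y^2$, we obtain

$$w\le\Big\|\varphi(0)-\frac{\sqrt e}N\sum_s\varphi(f_s)\Big\|^2\le\frac1N\sum_sy_s^2+\frac{e-1}N\le\eta^2+\frac3N.\qquad∎$$

**The chain.** Fix a spacing $h>0$ and positive integers $m,M_1,\dots,M_m$. The list $X$ contains $M_i$ copies of $(ih,0)$ for $1\le i<m$, and $M_m$ copies of each cloud point $(mh,f_s)$. Put

$$\theta=e^{-h^2/2},\qquad T=\big(\theta^{(i-l)^2}\big)_{i,l=0}^m.$$

A residual with at most $N/4$ terms has the form

$$g=\sum_{l=0}^{m-1}b_l\,\kappa(\cdot,(lh,0))+\sum_s\xi_s\,\kappa(\cdot,(mh,f_s)),\qquad b_0=1,$$

where $\xi$ has at most $N/4$ nonzero entries. Define $b_m=u^T\xi$, $\;g_i=g(ih,0)$ for $0\le i\le m$, and $r_s=g(mh,f_s)$. Direct evaluation gives

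$$(g_0,\dots,g_m)^T=Tb,\qquad r=(g_m-b_m)u+G\xi=g_mu+H\xi.\tag{4}$$

Lemma 6(a) therefore bounds both $|g_m|$ and $|b_m|$ in terms of $\|r\|$. Also,

$$\|g\|_X^2=\sum_{i=1}^{m-1}M_ig_i^2+M_m\|r\|^2,\qquad\|a\|^2\le\sum_{i=1}^{m-1}M_i\theta^{2i^2}+M_mN\theta^{2m^2}.\tag{5}$$

## Appendix C. Proof of Lemma 2

Choose $h$ so that $1/\theta$ is an integer and $10\theta\le1-\varepsilon_0$. Implicit constants in this section depend only on $\varepsilon_0$. Assume $\rho\ge h$, and set

$$m=\lfloor\rho/h\rfloor,\qquad\eta=1,\qquad M_i=\theta^{4-4i}\ \ (i<m),\qquad M_m=\lceil36^2e^{2j}\theta^{2-4m}\rceil.$$

Let $N_*=\theta^{3-2m^2}/(\varepsilon M_m)$. Since $\theta^{-2m^2}=e^{(mh)^2}$ and $M_m=e^{O(\rho+j)}$,

$$\varepsilon^{-1}e^{\rho^2-O(\rho+j)}\le N_*\le e^{\rho^2}/\varepsilon.$$

If $N_*<2^j$, the claimed lower bound is at most $1$ for a suitable $c$. The one-point list $\{h\}$ then suffices, because $\varepsilon<1$.

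Otherwise, let $L$ be the largest even integer at most $N_*^{1/j}$, so that $2^{-j}N_*\le N\le N_*$. The list of Appendix B has dimension $2+jL$ and at most $2M_mN\le e^{\rho^2}/\varepsilon$ points. It remains to show that every residual with at most $N/4$ terms has $\|g\|_X^2>\varepsilon\|a\|^2$.

We use the identity $(i-l)^2=(i-1-l)^2+(2i-1)-2l$. By (4), for $1\le i\le m$,

$$\theta^{2-2i}\big(g_i-T_{im}b_m\big)=\theta\sum_{l=0}^{m-1}\theta^{(i-1-l)^2}\big(\theta^{-2l}b_l\big).\tag{6}$$

The matrix on the right is a principal submatrix of $T$. By Gershgorin's theorem, its least eigenvalue is at least $1-2\theta/(1-\theta)\ge1-3\theta$. It acts on a vector whose first entry is $b_0=1$. The vector in (6) therefore has norm at least $\theta(1-3\theta)$.

On the left, $\theta^{2-2i}T_{im}=\theta^{2-2m}\theta^{k^2+2k}$ with $k=m-i$. These numbers form a vector of norm at most $2\theta^{2-2m}$. Hence

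$$\theta(1-3\theta)\le\Big(\sum_{i=1}^{m-1}M_ig_i^2\Big)^{1/2}+\theta^{2-2m}\big(|g_m|+2|b_m|\big).$$

Lemma 6 gives $|g_m|\le8e^j\|r\|$ and $|b_m|\le14e^j\|r\|$. The last term is thus at most $36e^j\theta^{2-2m}\|r\|\le\theta\sqrt{M_m}\|r\|$. By (5), the right side is at most $(1+\theta)\|g\|_X$. It follows that

$$\|g\|_X^2\ge\theta^2(1-4\theta)^2\ge\theta^2(1-8\theta).$$

On the other hand, (5) and $N\le N_*$ give

$$\|a\|^2\le\theta^2\sum_{k\ge0}\theta^{2k^2}+\frac{\theta^3}\varepsilon\le\theta^2\Big(1+\theta+\frac\theta\varepsilon\Big).$$

Therefore $\varepsilon\|a\|^2<\theta^2(\varepsilon_0+2\theta)\le\theta^2(1-8\theta)\le\|g\|_X^2$. ∎

## Appendix D. Proof of Theorem 2

Use the list of Appendix B and the input (2), with

$$j=1,\qquad\rho^2=2(R^2-5),\qquad t=\min\{1/4,\sqrt{\nu/160}\},\qquad m=\lceil t\rho^2\rceil,\qquad h=\rho/m.$$

As in Theorem 1(a), the input has radius $R$. Take $R_0$ large enough that $2\le m\le2t\rho^2$ and $h\le2$.

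**The chain matrix.** By Poisson summation, the symbol of the Toeplitz matrix $T$ satisfies, for $|x|\le\pi$,

$$\sum_{k\in\mathbb Z}\theta^{k^2}\cos(kx)=\frac{\sqrt{2\pi}}h\sum_{l\in\mathbb Z}e^{-(x+2\pi l)^2/(2h^2)}\ge e^{-\pi^2/(2h^2)}\ge e^{-40t^2R^2}.$$

Thus $T\succeq\mu I$ with $\mu=e^{-\nu R^2/4}$. Let $U=\{1,\dots,m-1\}$. By reflection symmetry, the Schur complement of $T_{UU}$ in $T$ has the form

$$v\begin{pmatrix}1&\sigma\\\sigma&1\end{pmatrix},\qquad\mu\le v\le1.$$

Entries of a Schur complement are ratios of minors, so

$$|\sigma|=\frac{\big|\det(T_{i,l+1})_{i,l=0}^{m-1}\big|}{\det(T_{il})_{i,l=0}^{m-1}}=\theta^m.$$

The last step uses $T_{i,l+1}=\theta^{1-2i}\,T_{il}\,\theta^{2l}$. This value is classical in the theory of Rogers–Szegő polynomials (Simon, 2005). Since $\theta^m=e^{-\rho^2/(2m)}$, we have $e^{-1/(2t)}\le|\sigma|\le1/2$.

The first coordinates of the points of $X$ lie in $\{h,\dots,mh\}$. Hence $\omega_X$ is at least the one-dimensional squared distance from $\varphi(0)$ to the span of $\varphi(h),\dots,\varphi(mh)$. That is,

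$$\omega_X\ge v(1-\sigma^2)\ge3v/4.\tag{7}$$

**The remaining parameters.** Put $c_1=10^{-6}e^{-1/t}$, and let $N=L$ be the largest even integer at most $c_1e^{\rho^2}/(2\varepsilon)$. For large $R_0$ we have $N\ge168/\mu$.

By Lemma 6(b), $w\le v/56$ at $\eta=0$ and $w\ge v/28$ at $\eta=1$. Choose $\eta$ with $w=v/28$. Then $\eta^2\ge w-3/N\ge v/56$. Finally, let $M_i=\lceil\mu^{-2}\rceil$ for $i<m$, and let $M_m=1$.

**The error.** Let $g$ be a residual with at most $N/4$ terms. Lemma 6(a), (4) and (5) give

$$|g_m|\le6\sqrt v\,\|g\|_X,\qquad|b_m|\le\frac{178}{\sqrt v}\|g\|_X,\qquad\|g_U\|\le\mu\|g\|_X.$$

For $i\in\{0,m\}$, put $\hat g_i=g_i-T_{iU}T_{UU}^{-1}g_U$. Since $T_{iU}T_{UU}^{-1}T_{Ui}\le1$, Cauchy–Schwarz gives

$$|\hat g_i-g_i|\le\mu^{-1/2}\|g_U\|\le\sqrt v\,\|g\|_X.$$

By (4), $\hat g_0=v(b_0+\sigma b_m)$ and $\hat g_m=v(\sigma b_0+b_m)$. Hence $\sigma\hat g_0=\hat g_m-v(1-\sigma^2)b_m$. Combining these estimates,

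$$|\sigma|\,|g(0)|\le200\sqrt v\,\|g\|_X.\tag{8}$$

Now take a Skyformer approximation with at most $N/4$ landmarks. Apply (8) to both residuals of Lemma 1, and then use (7):

$$\|C-\tilde C\|\ge\frac{\sigma^2}{200^2v}\cdot\frac{\omega_Q\omega_K}{\omega_Q+\omega_K}\ge\frac{3\sigma^2}{8\cdot200^2}\ge c_1.$$

By (5) and $\varepsilon\le e^{-\nu R^2}$, for large $R_0$,

$$\varepsilon\|C\|\le\varepsilon m\lceil e^{\nu R^2/2}\rceil+\varepsilon Ne^{-\rho^2}<c_1.$$

More than $N/4$ landmarks are therefore needed. For large $R_0$ we also have

$$\frac{c_1e^{2R^2-10}}{4\varepsilon}\le N\le n=N+(m-1)\lceil\mu^{-2}\rceil\le\frac54N,$$

and the dimension is $p=2N+4\le2n+4$. ∎

## Appendix E. Proof of Theorem 3

(a) For the key-only bound, apply Lemma 5(a) to $\kappa(K,K)$ with $\lambda=\varepsilon^2ne^{-4R^2}$. Let $\Phi_Q,\Phi_K$ have the token features as columns, and let $P$ project onto the span of the chosen features. By (1), the Nyström error is

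$$\|\Phi_Q^T(I-P)\Phi_K\|\le\|\Phi_Q\|\,\|(I-P)\Phi_K\|\le\sqrt{n\lambda}\le\varepsilon\|C\|.$$

For the other two bounds, take $\lambda=\varepsilon\|C\|$ and note that the error in a block is at most the error in the whole matrix. By (1), $\operatorname{tr}\bar C_0=2n\le2e^{2R^2}\|C\|$. At the minimizer of $\log\tau_\Delta$, Lemma 3 gives $\operatorname{tr}\bar C_\Delta\le2e^{R^2}\|C\|$. Apply Lemma 5(a) to each matrix.

(b) The Hessian of $\log\tau_\Delta$ is $I+2\operatorname{Cov}_\alpha(q)+2\operatorname{Cov}_\beta(k)$, which lies between $I$ and $(1+4R^2)I$. A gradient step of size $1/(1+4R^2)$ costs $O(np)$ operations and multiplies the gradient norm by at most $1-1/(1+4R^2)$.

At $\Delta=0$ the gradient has norm at most $2R$, so $O(R^2\log(2R))$ steps reduce it to at most $1$. Lemma 3 then gives $\operatorname{tr}\bar C_\Delta\le2e^{R^2+1/2}\|C\|$. The diagonal of $\bar C_\Delta$ is proportional to $(\alpha,\beta)$, and $8(1+2\sqrt e)<35$. Lemma 5(b) gives the accuracy claim. After duplicate landmarks are removed, evaluating their columns and solving with the landmark block takes $O(nd(d+p))$ operations.

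(c) Equation (3) writes $C$ as a product of two factors, each of Frobenius norm $\sqrt{\tau_\Delta}$. At the minimizer, this gives $\|C\|_*\le\tau_\Delta\le e^{R^2}\|C\|$. If exactly $k$ singular values exceed $\varepsilon\|C\|$, then $1+(k-1)\varepsilon\le e^{R^2}$. Truncating the singular value decomposition proves the upper bound.

For the lower bound, let $n$ be the largest integer strictly below $(1-\varepsilon)(e^{R^2}-1)/\varepsilon$. There is nothing to prove if $n=0$. Otherwise, take $q_i=k_i=R\mathbf e_i$, which gives

$$C=e^{-R^2}J+(1-e^{-R^2})I.$$

Every singular value is at least $1-e^{-R^2}$. By the choice of $n$, this exceeds $\varepsilon(1-e^{-R^2}+ne^{-R^2})=\varepsilon\|C\|$. Every $\varepsilon$-accurate matrix therefore has rank $n$. ∎
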